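\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\spl}{\operatorname{sp}}
\newcommand{\sm}{\operatorname{softmax}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\title{How Accurate Must a Softmax Gradient Be?\\ Each Class Doubles the Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How accurate must gradients be for softmax training to reach a prescribed loss? We settle this question for affine logits with $C$ classes and isotropic log-concave features. To guarantee excess cross-entropy $\eps$, it is necessary and sufficient to know the population gradient to $2^{C-1}(\log_2(1/\eps)+O(1))$ bits of absolute accuracy. Gradient descent with weight decay attains this bound in every dimension and for arbitrary labels. No algorithm does better, even for Gaussian features in the plane. For separable labels we also determine the answer for each individual problem. It is governed by an integer $d$, the depth of the class partition: the gradient tolerance has order $\eps^{2^d}$, and exact gradient descent has loss of order $t^{-1/(2^{d+1}-1)}$. Its possible exponents are thus exactly $1/3,1/7,1/15,\dots$. The same mechanism makes exponentially many bits necessary for small classification error. It also forces every estimator that outputs a softmax model to use a number of samples doubly exponential in $C$, even when the model is well specified.
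\end{abstract}

\section{Introduction}
Learning systems compute their gradients approximately. Peng et al.\ \cite{peng} study how a numerical error reaches the loss, probabilities, and gradients of a softmax objective at one learning state, and they invert their bounds to certify a tolerance. The gradient budget is an input to their analysis. They leave open how to derive it from the outcome of training or from a task-level requirement.

At one state, the number of classes does little harm: their bounds contain no class-count factor. The binary problem is also benign over a whole run. With log-concave features, weights of norm about $1/\eps$ achieve logistic loss $\eps$ on a halfspace \cite{frei}, so gradient errors of order $\eps^2$ are harmless. One might expect $C$ classes to cost a further factor polynomial in $C$.

This paper asks: \textbf{given a target $\eps$ for the final loss, what is the largest gradient error under which some algorithm can still reach it?} The answer is $(\Theta(\eps))^{2^{C-1}}$. Each additional class squares the tolerance.

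The cause is geometric. Suppose one class boundary ends on the middle of another, as in the letter T. A softmax model that sharpens the first boundary bends the second. To keep the second straight, it needs a slope there that is at least the square of the slope at the first. Such junctions can be chained, with one new class for each squaring (Figure~\ref{fig:stair}). We show that no label distribution is worse than this chain.

Repeated squaring is familiar from semidefinite programming \cite{sturm,pataki}, and the tree that measures it here is the regularity tree of Jaume and Rote \cite{jaume}. In learning, the closest results are the $t^{-1/3}$ scaling of softmax training described by Liu et al.\ \cite{liu} and a superpolynomial lower bound for the multiclass perceptron on Gaussian data \cite{dim}. To our knowledge, the laws below are new for every $C\ge3$ and every depth above one. Appendix~\ref{app:related} gives a fuller comparison.

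The results are as follows.
\begin{enumerate}
\item We determine the worst-case gradient tolerance of softmax regression, with absolute constants that are uniform in the dimension and the number of classes (Theorem~\ref{thm:main}).
\item For every separable labeling, we determine the weight norm, the gradient tolerance, and the convergence rate of gradient descent, up to constant factors (Proposition~\ref{prop:depth} and Theorem~\ref{thm:depth}).
\item We show that classification from softmax gradients needs $2^{\Theta(C)}\log(1/\eps)$ bits, and that fitting a softmax model in the plane needs $(1/\eps)^{\Theta(2^C)}$ samples (Theorems~\ref{thm:pred} and~\ref{thm:samples}).
\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}
\draw[gray] (0,0) rectangle (3.6,2.8);
\draw[thick] (1,0)--(1,1.2) (0,1.2)--(2,1.2) (2,0)--(2,2) (0,2)--(2.8,2) (2.8,0)--(2.8,2.8);
\node at (.5,.6){0};\node at (1.5,.6){1};\node at (1,1.6){2};
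\node at (2.4,1){3};\node at (1.4,2.4){4};\node at (3.2,1.4){5};
\end{tikzpicture}
\caption{The staircase with six classes, not to scale. Each cut ends on the next. Loss $\eps$ requires weights of order $\eps^{-31}$, and gradient descent converges at rate $t^{-1/63}$.}
\label{fig:stair}
\end{figure}

\section{Problem Setup and Instantiation}
\subsection{Gradient tolerance of a learning problem}
Let $X\in\R^n$ be isotropic and log-concave: it has a log-concave density, mean zero, and identity covariance. A \emph{label law} is a measurable map $\eta$ from $\R^n$ to probability vectors on $\{0,\dots,C-1\}$, where $C\ge2$. The logits $q=(q_0,\dots,q_{C-1})$ are affine functions. We identify affine functions with their coefficients and write $\norm\cdot$ for the Euclidean norm. Define
\[
\ell_j(q)=\log\sum_k e^{q_k-q_j},\qquad
L_\eta(q)=\E\sum_j\eta_j(X)\,\ell_j(q(X)),\qquad L_\eta^*=\inf_qL_\eta(q).
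\]
The loss is convex. The Hessian of log-sum-exp has norm at most $1/2$, so isotropy makes the gradient $\frac12$-Lipschitz. Explicitly,
\begin{equation}
\nabla L_\eta(q)=\chi(\sm q)-\chi(\eta),\qquad \chi(\eta)=\E[\eta(X)(1,X)^\top].
\label{eq:grad}
\end{equation}
A \emph{predictor} is any measurable map $\pi$ to probability vectors. Its \emph{excess loss} is $-\E\sum_j\eta_j\log\pi_j-L_\eta^*$.

A \emph{$\delta$-oracle} answers a query $q$ with any $\widehat g(q)$ satisfying $\norm{\widehat g(q)-\nabla L_\eta(q)}\le\delta$. An algorithm knows the law of $X$ and learns about $\eta$ only through this oracle. It may randomize, make any finite number of queries, and output any predictor.

The \emph{tolerance} $\delta_C(\eps)$ is the supremum of the $\delta$ with the following property. For every $n$ and every isotropic log-concave $X$, some algorithm achieves excess loss at most $\eps$ with probability at least $2/3$, for every $\eta$ and every $\delta$-oracle. The required number of bits is $\log_2(1/\delta_C(\eps))$.

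Throughout, $K\ge1$ and $\eps_0>0$ denote absolute constants whose values may change between occurrences.

\subsection{Separable labelings and their depth}
We identify a deterministic labeling $y(x)$ with the label law $e_{y(x)}$. Call it \emph{separable} if every class has positive probability and $L_y^*=0$. For a set $A$ of classes, consider the convex cone
\[
\mathcal C(A)=\Big\{(q_j)_{j\in A}:\ q_{y(X)}(X)=\max_{j\in A}q_j(X)\ \text{almost surely on }\{y(X)\in A\}\Big\}.
\]
Two classes $j,k\in A$ are \emph{tied in $A$} if $q_j=q_k$ for every $q\in\mathcal C(A)$. The equivalence classes of this relation are the \emph{children} of $A$. Starting from the set of all classes, this rule builds a tree whose leaves are single classes (Appendix~\ref{app:tree}). Its height $d\in\{1,\dots,C-1\}$ is the \emph{depth} of $y$.

The argmax of distinct affine functions has depth one. Greater depth arises when classes are assigned by a sequence of decisions. Our main instance is the \emph{staircase with $d$ cuts} in the plane. Put $\theta_j=1-1/j$, and let $z_j=x_1$ for odd $j$ and $z_j=x_2$ for even $j$. Set
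\begin{equation}
y(x)=\max\{j\in\{1,\dots,d\}:z_j>\theta_j\},
\label{eq:stair}
\end{equation}
with $y(x)=0$ if the set is empty. There are $C=d+1$ classes. With standard Gaussian features, each has probability at least $1/(KC^2)$.

\section{From Loss Budgets to Weight Norms}
\subsection{A norm bound for arbitrary labels}
Every softmax model can be replaced by one of bounded norm, at a small cost that does not depend on the labels.

\begin{proposition}[Logit compression]
\label{prop:compress}
For every affine $q$ and $0<\eps\le1$, there is an affine $q'$ such that
\[
\E\max_j\big[\ell_j(q'(X))-\ell_j(q(X))\big]\le\eps,
\qquad \norm{q'}\le(K/\eps)^{2^{C-1}-1}.
\]
In particular, $L_\eta(q')\le L_\eta(q)+\eps$ for every $\eta$.
\end{proposition}
The proof clusters nearby logits and shrinks the gaps between clusters. If the clusters have diameter $B$, the gaps can be shrunk to about $B^2/\eps$. At least two clusters then merge, so there are at most $C-1$ rounds. Appendix~\ref{app:compress} gives the details.

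\subsection{Retaining the label geometry}
For a labeling $y$, let $D(q)=\E[1-(\sm q(X))_{y(X)}]$ be the probability assigned to wrong classes. Note that $D(q)\le L_y(q)$.

\begin{proposition}[Depth determines the norm]
\label{prop:depth}
Let $y$ be separable with depth $d$. There is $K_y\ge1$, depending on $y$ and the law of $X$, such that the following hold for $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Some $q$ has $L_y(q)\le\eps$ and $\norm q\le(K_y/\eps)^{2^d-1}$.
\item[(b)] Every $q$ with $L_y(q)\le\eps$ satisfies
\begin{equation}
D(q)\ge\frac1{K_y\eps}\Big(\frac{\eps}{1+\norm q}\Big)^{2^{1-d}},
\qquad 1+\norm q\ge(K_y\eps)^{-(2^d-1)}.
\label{eq:star}
\end{equation}
\end{enumerate}
With standard Gaussian features, the staircase with $d$ cuts is separable, has depth $d$, and admits an absolute constant $K_y$.
\end{proposition}
The second inequality in \eqref{eq:star} follows from the first, because $D(q)\le\eps$ and $2^{d-1}\le2^d-1$. The remaining claims are proved in Appendices~\ref{app:depth} and~\ref{app:stair}.

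\paragraph{The mechanism at one junction.}
Assign class 2 when $x_2>0$, and otherwise assign class 0 or 1 by the sign of $x_1$. Consider the logits $(-B_1x_1,B_1x_1,B_2x_2)$ with $1\ll B_1\ll B_2$.
\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\small
First boundary: blurred over a width $1/B_1$, at a loss of order $1/B_1$.\\
Second boundary: bent to $x_2=B_1|x_1|/B_2$. A mass of order $B_1/B_2$ is misclassified by a margin of order $B_1$, at a loss of order $B_1^2/B_2$.
\end{minipage}}
\end{center}
Both terms are of order $\eps$ when $B_1=\eps^{-1}$ and $B_2=\eps^{-3}$. Proposition~\ref{prop:depth} shows that no other choice of logits avoids this cost.

\section{From Weight Norms to Gradient Tolerance}
\subsection{The worst-case tolerance}
Consider inexact gradient descent with weight decay,
\begin{equation}
q^{(0)}=0,\qquad q^{(t+1)}=(1-\gamma)q^{(t)}-\widehat g(q^{(t)}).
\label{eq:gd}
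\end{equation}

\begin{theorem}[Each class doubles the bits]
\label{thm:main}
For all $C\ge2$ and $0<\eps\le\eps_0$,
\[
(\eps/K)^{2^{C-1}}\le\delta_C(\eps)\le(K\eps)^{2^{C-1}}.
\]
With errors at most the left-hand side, iteration \eqref{eq:gd} has excess loss at most $\eps$ for all $t\ge T$, where $\gamma$ and $T$ depend only on $C$ and $\eps$. The right-hand inequality already holds for standard Gaussian features in $\R^2$ and labels drawn from a softmax model.
\end{theorem}
The impossibility has a simple source. By \eqref{eq:grad}, gradients reveal the labels only through the moments $\chi(\eta)$. We construct two label laws whose moments differ by at most $(K\eps)^{2^{C-1}}$ and for which no predictor is $\eps$-optimal simultaneously. Momentum, preconditioning, and further queries cannot distinguish them.

\subsection{Depth-conditioned tolerance and convergence}
For an individual separable problem, the depth replaces $C-1$.

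\begin{theorem}[All rates for separable labels]
\label{thm:depth}
Let $y$ be separable with depth $d$. There is a constant $K_y$ such that the following hold for small $\eps$ and large $t$.
\begin{enumerate}
\item[(a)] If $\delta\le\eps^{2^d}/K_y$, iteration \eqref{eq:gd} with a suitable $\gamma$ reaches and maintains loss at most $\eps$.
\item[(b)] Some softmax label law $\eta$ has $\norm{\nabla L_\eta-\nabla L_y}\le K_y\eps^{2^d}$ everywhere, and no predictor has excess loss at most $\eps$ for both $\eta$ and $y$.
\item[(c)] Exact gradient descent, which is \eqref{eq:gd} with $\gamma=\delta=0$, satisfies
\[
K_y^{-1}\,t^{-1/(2^{d+1}-1)}\le L_y(q^{(t)})\le K_y\,t^{-1/(2^{d+1}-1)}.
\]
\end{enumerate}
\end{theorem}
Staircases realize every depth, so part (c) lists all possible exponents (Table~\ref{tab:rates}). The exponent is $1/3$ precisely when the labels are the argmax of distinct affine functions. Both theorems are proved in Appendix~\ref{app:tol}.

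\begin{table}[t]
\centering
\caption{Exact orders for a separable labeling of depth $d$.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Depth & 1 & 2 & 3 & $d$\\
\midrule
Norm needed for loss $\eps$ & $\eps^{-1}$ & $\eps^{-3}$ & $\eps^{-7}$ & $\eps^{-(2^d-1)}$\\
Gradient tolerance & $\eps^2$ & $\eps^4$ & $\eps^8$ & $\eps^{2^d}$\\
Loss after $t$ exact steps & $t^{-1/3}$ & $t^{-1/7}$ & $t^{-1/15}$ & $t^{-1/(2^{d+1}-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences for Predictions and Samples}
\subsection{Does classification need less precision?}
A classifier can be accurate while its cross-entropy is large. Even so, the number of bits remains exponential when only the predicted class matters.

\begin{theorem}[Classification from softmax gradients]
\label{thm:pred}
Let $C\ge4$, $0<\eps\le\eps_0$, and let $X$ be isotropic and uniform on a square. There are two labelings, each an argmax of $C$ affine functions, that disagree with probability greater than $2\eps$ and whose gradients differ everywhere by at most
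\[
\delta=(K\eps)^{2^{\lfloor C/2\rfloor-1}}.
\]
Hence no algorithm with a $\delta$-oracle achieves classification error $\eps$ with probability $2/3$ on all noiseless linear problems.
\end{theorem}
Classification error is at most $L_y/\log2$. Together with Theorem~\ref{thm:main}, this shows that the task needs $2^{\Theta(C)}\log(1/\eps)$ bits.

\subsection{Does access to the samples remove the obstruction?}
It does not, if the output must be a softmax model with small cross-entropy. The last cut of the staircase carries a very large slope, so its position must be known very accurately.

\begin{theorem}[Proper softmax estimation]
\label{thm:samples}
Let $X$ be standard Gaussian in $\R^2$. For every $C\ge2$, $N\ge1$, and estimator that maps $N$ independent labeled examples to affine logits $\widehat q$, there is a softmax label law $\eta$ such that, with probability at least $1/4$,
\[
L_\eta(\widehat q)-L_\eta^*\ge K^{-1}N^{-1/2^{C-2}}.
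\]
Conversely, for every isotropic log-concave $X\in\R^n$, every $\eta$, and $0<\eps\le1$, projected stochastic gradient descent attains expected excess loss at most $\eps$ from $(n+1)(K/\eps)^{2^C}$ examples.
\end{theorem}
The lower bound covers maximum likelihood with any regularizer, in a well-specified model with only $3C$ parameters. Appendices~\ref{app:pred} and~\ref{app:samples} prove the two theorems.

\section{Discussion and Scope}
\paragraph{From a final loss to a primitive allowance.}
Suppose every logit is evaluated with error at most $b$. The probability bound of \cite[Proposition~1]{peng} gives total variation error at most $\tanh(b/2)$. By Bessel's inequality, the error in \eqref{eq:grad} is then at most $b$. Thus $b\le(\eps/K)^{2^{C-1}}$ certifies a whole run. The necessity statements concern arbitrary additive errors in the population gradient. Errors with more structure, including logit errors, may be tolerable at larger sizes.

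\paragraph{The role of the objective.}
For separable labels, train a separate binary logistic model for each pair of classes. Each pair is separated by a hyperplane, so Lemma~\ref{lem:band} gives pairwise loss at most $K/B$ at norm $B$. The proof of Lemma~\ref{lem:gd} brings every pairwise loss below $\eps/C^2$ under gradient errors of order $\eps^2/C^4$. The true class then wins all its comparisons with probability at least $1-\eps$. So $O(\log(C/\eps))$ bits suffice for this objective. The exponential cost in Theorem~\ref{thm:pred} comes from making all comparisons share one set of logits.

\paragraph{Mathematical scope.}
The features are fixed and the logits are affine. A trained encoder may change the depth of the problem. Theorem~\ref{thm:main} is a worst-case statement, and we make no claim about the depth of natural data. The exponents in Theorems~\ref{thm:main} and~\ref{thm:depth} are exact. For classification, the exponent lies between $2^{\lfloor C/2\rfloor-1}$ and $2^{C-1}$. For samples, it is determined within a factor of four.

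\section*{Reproducibility Statement}
No result relies on numerical computation. The appendices contain the proofs and state the standard external facts where they are used.

\section*{AI Use Statement}
An AI system developed the results and wrote this manuscript.

\appendix
\section{Related Work}
\label{app:related}
\paragraph{Gradient precision and moments.}
Abbe et al.\ \cite{abbe} relate gradient precision to the power of learning with arbitrary differentiable models. Here the model is fixed, and its gradients reveal the moments $\chi(\eta)$. For two classes these are the Chow parameters \cite{chow}, whose stability has been studied on the cube \cite{ddfs} and for continuous distributions \cite{dks}. Those works supply the idea of comparing a classifier with a bounded function that has nearly the same moments. For many classes, volumes and centroids determine a Laguerre tessellation \cite{bourne}. Theorem~\ref{thm:pred} shows that any uniform H\"older exponent for this recovery is exponentially small in the number of cells.

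\paragraph{Convergence of softmax training.}
On a finite separable sample, the loss of gradient descent decays as $1/t$ \cite{soudry}, and large steps can be much faster \cite{musat}. Those guarantees depend on a positive margin, which our populations lack. Ji and Telgarsky \cite{jt} split a finite binary problem into a separable part and a strongly convex part. Frei et al.\ \cite{frei} use anti-concentration in place of a margin for two classes, and Lemma~\ref{lem:band} extends that type of estimate. The exponent $1/3$ of \cite{liu} is the depth-one case of Theorem~\ref{thm:depth}. Scaling laws arising from the sequential learning of classes are studied in \cite{tsiolis}. The perceptron lower bound of \cite{dim} already shows that Gaussian multiclass problems can be harder than binary ones for a particular algorithm.

\paragraph{Depth and repeated squaring.}
Jaume and Rote \cite{jaume} obtain the regularity tree of a polyhedral subdivision by repeatedly taking its finest regular coarsening. Our tree is this construction applied to class regions. The recursion is also a form of facial reduction \cite{bw}. The exponent $2^{-d}$ parallels Sturm's error bound for matrix inequalities \cite{sturm}, and the staircase behaves like Khachiyan's system $x_{j+1}\ge x_j^2$ (see \cite{pataki}). The contribution here is that cross-entropy imposes such a system, and that the height of the tree gives matching upper and lower bounds.

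\paragraph{Proper and improper logistic regression.}
Hazan et al.\ \cite{hkl} prove slow rates for proper binary learners on specially designed feature distributions. Foster et al.\ \cite{foster} avoid these rates with improper predictors. For Gaussian features and a well-specified binary model, maximum likelihood attains the parametric rate once the sample is large enough for the estimator to exist \cite{chardon}. Theorem~\ref{thm:samples} shows that with three or more classes no proper estimator attains that rate uniformly.

\section{Proof of Logit Compression}
\label{app:compress}
Write $\spl(s)=\log(1+e^s)$. Marginals of an isotropic log-concave vector are isotropic and log-concave. In the plane, such a density is at most $Ke^{-|z|/K}$ \cite{lv,klt}.

\begin{lemma}
\label{lem:band}
There is an absolute constant $K_0$ such that, for all affine $u$ and $v\ne0$,
\[
\E\spl\big(u(X)-|v(X)|\big)\le K_0(1+\norm u)^2/\norm v.
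\]
\end{lemma}
\begin{proof}
Both functions depend on a planar marginal $Z$; if $n=1$, append an independent Gaussian coordinate. Choose coordinates with $v=b+wZ_1$. On the shell $i-1\le|Z|<i$ we have $u\le a:=2i\norm u$. Since $\spl(s)\le s_++e^{-|s|}$,
\[
I:=\int_0^\infty\spl(a-s)\,ds\le a^2/2+2.
\]
We claim that $\int_{-i}^i\spl(a-|b+wz|)\,dz\le8iI/\norm v$. If $|w|\ge\norm v/(4i)$, the integral is at most $2I/|w|$. Otherwise $|b+wz|\ge\norm v/2$ on $[-i,i]$, and monotonicity bounds the integrand by $2I/\norm v$. This proves the claim. The shell therefore contributes at most $Ke^{-i/K}i^4(1+\norm u)^2/\norm v$. Sum over $i\ge1$.
\end{proof}

\paragraph{The cost of shrinking.}
Let $q=T+S$ and $0<\lambda\le1$. When $S$ is replaced by $\lambda S$, the term $e^{q_k-q_j}$ can increase only where $S_k<S_j$. There it becomes $e^{T_k-T_j-\lambda|S_k-S_j|}$. The original sum over $k$ is at least one, and $\log(1+\sum_ka_k)\le\sum_k\log(1+a_k)$ for $a_k\ge0$. Lemma~\ref{lem:band} gives
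\begin{equation}
\E\max_j\big[\ell_j(T+\lambda S)-\ell_j(T+S)\big]
\le\sum_{j,k:\,S_j\ne S_k}\frac{K_0(1+\norm{T_k-T_j})^2}{\lambda\norm{S_k-S_j}}.
\label{eq:shrink}
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:compress}.}
Define the increasing sequence
\[
U_0=1,\qquad U_i=(2+4K_0)(i+1)^6U_{i-1}^2/\eps.
\]
Since $\sum_i2^{-i}\log(i+1)$ converges, $U_m\le(K/\eps)^{2^m-1}$. At \emph{stage $m$} we have logits $q$ and a partition of the classes into $C-m$ clusters, with $1+\norm{q_j-q_k}\le U_m$ inside each cluster. The given logits and the singletons form stage zero.

Suppose $m<C-1$. Choose a representative in each cluster. Let $S_j$ be the logit of the representative of $j$, and put $T=q-S$. Then $1+\norm{T_j-T_k}\le2U_m$ for all $j,k$.

Apply single-linkage clustering to the representatives, always merging the two closest groups. Number the merges $i=m+1,\dots,C-1$, and let their distances be $t_{m+1}\le\dots\le t_{C-1}$. After merge $i$ there are $C-i$ groups, so each contains at most $i+1$ classes. Thus merge $i$ joins at most $(i+1)^2$ ordered pairs of classes, and each such pair has $\norm{S_j-S_k}\ge t_i$. Set
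\[
R_i=4K_0(i+1)^5U_m^2/\eps,\qquad \lambda=\min\Big\{1,\max_{i>m}R_i/t_i\Big\},
\]
with $R_i/0=\infty$, and replace $q$ by $T+\lambda S$. If $\lambda=1$, this costs nothing. Otherwise $\lambda t_i\ge R_i$ for every $i$, and the cost in \eqref{eq:shrink} is at most
\[
\eps\sum_{i>m}(i+1)^{-3}\le\frac{\eps}{2(m+1)^2}.
\]
In both cases some $i>m$ has $\lambda t_i\le R_i$. Perform the merges up to that $i$. Within each new cluster, the new logits satisfy
\[
1+\norm{q_j-q_k}\le2U_m+iR_i\le U_i.
\]
We have reached stage $i$.

The process ends at stage $C-1$, at total cost at most $\frac\eps2\sum_{m\ge0}(m+1)^{-2}<\eps$. Subtract $q_0$ from every logit, which changes no loss. The result has norm at most $\sqrt C\,U_{C-1}\le(K/\eps)^{2^{C-1}-1}$. \qed

\section{Proof of the Depth Bounds}
\label{app:depth}
In this appendix, $\lesssim$ hides constants depending on $y$ and the law of $X$.

\subsection{The tree}
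\label{app:tree}
Every set $A$ of at least two classes has at least two children. To see this, take logits with $L_y\to0$, keep those indexed by $A$, and subtract their mean. The restricted loss $\E[\mathbf 1_{y\in A}\log\sum_{j\in A}e^{q_j-q_y}]$ tends to zero. It is positive and continuous, so the norms tend to infinity. It also dominates $\E[\mathbf 1_{y\in A}(\max_{j\in A}q_j-q_y)]$, which is continuous and positively homogeneous. A limit point of the normalized logits therefore lies in $\mathcal C(A)$. It is nonzero and has mean zero, so two of its components differ.

For each internal node $A$, choose $v^A\in\mathcal C(A)$ with $v^A_j\ne v^A_k$ whenever $j,k$ are not tied in $A$. This is possible because a convex cone is not covered by finitely many proper subspaces of its span.

Let $\Omega$ be the interior of the support of $X$. It is convex, and the density is positive and continuous on it. Distinct affine functions agree only on a null set. Hence, on $\{y\in A\}$, the label almost surely belongs to the child on which $v^A$ is strictly largest. By induction from the root, $\{y\in A\}$ agrees almost surely with an open convex set $\Omega_A$, cut out of $\Omega$ by finitely many hyperplanes. Modify $y$ on a null set so that $y=j$ on $\Omega_{\{j\}}$.

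\subsection{The upper bound}
Let $B_h=\eps^{-(2^h-1)}$, so that $B_{h-1}^2/B_h=\eps$. Extend each $v^A$ by zero outside $A$, and put $q=\sum_AB_{h(A)}v^A$, where $h(A)$ is the height of $A$.

Take classes $j\ne k$ whose lowest common ancestor $A$ has height $h$. Strict ancestors of $A$ contribute nothing to $q_k-q_j$, since $j$ and $k$ are tied there. So on $\{y=j\}$,
\[
q_k-q_j=u-B_h|v^A_j-v^A_k|,\qquad\norm u\lesssim B_{h-1}.
\]
Since $\ell_j\le\sum_{k\ne j}\spl(q_k-q_j)$, Lemma~\ref{lem:band} gives $L_y(q)\lesssim\eps$. Also $\norm q\lesssim B_d$. Rescaling $\eps$ proves Proposition~\ref{prop:depth}(a).

\subsection{The loss at an interface}
\begin{lemma}
\label{lem:interface}
Suppose the density is at least $\rho$ on a ball with center $x_0$ and radius $r$. Use orthogonal coordinates $x=x_0+r(s,t)$, with $s\in\R$ and $t\in\R^{n-1}$. Suppose the label in the ball is $j$ for $s>0$ and $k\ne j$ for $s<0$. Write
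\[
q_j-q_k=a+b\cdot t+ws,\qquad m=|a|+|b|,\qquad M=1+m+|w|.
\]
Let $L'$ and $D'$ be the contributions of the ball to $L_y(q)$ and $D(q)$. For a constant $K_n$ depending only on $n$,
\[
(1+m)^2\le\frac{K_nML'}{\rho r^n},\qquad
-w\le K_n\Big(m+\frac{L'}{\rho r^n}\Big),\qquad
D'\ge\frac{\rho r^n}{K_nM}.
\]
\end{lemma}
\begin{proof}
Take $\sgn(0)=1$, and consider the points with
\[
|t|\le\tfrac12,\qquad \sgn(a)\,b\cdot t\ge|b|/4,\qquad 0<-\sgn(a)\,s\le\frac{1+m}{8M}.
\]
They lie in the ball and have probability at least $\rho r^n(1+m)/(K_nM)$. At each of them, the wrong logit minus the correct one is at least $m/4-(1+m)/8=(m-1)/8$. So the loss is at least $\spl((m-1)/8)\ge(1+m)/16$, and the wrong classes receive probability at least $1/3$. This proves the first and third bounds. For the second, integrate $\ell_j\ge q_k-q_j\ge-ws-m$ over the half-ball $s>0$.
\end{proof}

\subsection{The lower bound}
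Call two classes \emph{adjacent} if some ball in $\Omega$ is divided between them as in Lemma~\ref{lem:interface}, and fix one such ball for each adjacent pair. The dividing hyperplane is the unique hyperplane separating the two convex class regions.

For an internal node $A$, let $\mathcal P(A)$ be the polyhedral cone of those $(q_j)_{j\in A}$ that satisfy $a=0$, $b=0$, and $w\ge0$ for every adjacent pair in $A$. We claim that
\[
\mathcal P(A)\subseteq\mathcal C(A).
\]
For almost all $x,x'\in\Omega_A$, the segment from $x$ to $x'$ crosses the defining hyperplanes one at a time. It stays in $\Omega_A$, so each change of label along it is between adjacent classes of $A$. In particular, $A$ contains an adjacent pair. For $q\in\mathcal P(A)$, the function $z\mapsto q_{y(z)}(z)$ is continuous and piecewise affine on the segment, with nondecreasing slopes. It is convex, so it dominates the extension of its last piece. Thus $q_{y(x)}(x)\ge q_{y(x')}(x)$, which proves the claim.

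Now let $L_y(q)\le\eps\le1$, and put $G(A)=1+\max_{j,k\in A}\norm{q_j-q_k}$. For every adjacent pair in $A$, Lemma~\ref{lem:interface} gives
\[
1+m\lesssim\sqrt{\eps G(A)},\qquad -w\lesssim\sqrt{\eps G(A)}.
\]
Hoffman's theorem \cite{hoffman} bounds the distance to a fixed nonempty polyhedron by a constant times the largest constraint violation. So $(q_j)_{j\in A}$ is within distance $\lesssim\sqrt{\eps G(A)}$ of $\mathcal P(A)$. Every element of $\mathcal P(A)$ has equal components on each child $A'$ of $A$. Therefore
\[
G(A')/\eps\lesssim\big(G(A)/\eps\big)^{1/2}.
\]
Apply this $d-1$ times along a longest path from the root. The path reaches an internal node $A_1$ with
\[
G(A_1)\lesssim\eps\big((1+\norm q)/\eps\big)^{2^{1-d}}.
\]
The third bound of Lemma~\ref{lem:interface}, for an adjacent pair in $A_1$, gives $D(q)\gtrsim1/G(A_1)$. This proves Proposition~\ref{prop:depth}(b).

\section{The Staircase with Absolute Constants}
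\label{app:stair}
\paragraph{Separability.}
Take $q_0=0$ and $q_j=B_j(z_j-\theta_j)$, with $B_j$ as above. Let $k<j$. Where the label is $j$ or $k$, the other logit minus the correct one equals $\pm q_k-B_j|z_j-\theta_j|$. Lemma~\ref{lem:band} gives $L_y(q)\le KC^2\eps$, so the Gaussian staircase is separable.

\paragraph{Interfaces.}
The estimates below use only the region
\[
\Gamma=\{x:|x_1-x_2|<1,\ -\tfrac12<x_1,x_2<1\}.
\]
Assume that the density is at least $1/20$ on $\Gamma$, as the Gaussian density is. Let $\eps>0$ be any upper bound for the contribution of $\Gamma$ to $L_y(q)$.

Let $H_j$ be the line $z_j=\theta_j$, let $t$ denote the other coordinate, and put $r_j=\theta_{j+1}-\theta_j=1/(j(j+1))$. Consider two open discs of radius $r_j$ centered on $H_j$. By \eqref{eq:stair}:
\begin{itemize}
\item for $1\le j\le d$, the disc centered at $t=\theta_j$ is divided by $H_j$ between classes $j$ and $j-1$;
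\item for $2\le j\le d$, the disc centered at $t=\theta_j-\frac34$ lies in $\{t<\theta_{j-1}\}$, and is divided by $H_j$ between classes $j$ and $j-2$.
\end{itemize}
All these discs lie in $\Gamma$. For the second kind, use $r_j\le1/6$ and $3/4+\sqrt2/6<1$.

\paragraph{The chain of squarings.}
For affine $u$, write $u=\alpha+\beta t$ on $H_j$ and define the seminorm $|u|_j=|\alpha|+|\beta|$. Consecutive lines are perpendicular and within distance one of the origin, so $\norm u\le K(|u|_{j-1}+|u|_j)$. Put
\[
u_j=q_j-q_{j-1},\qquad G_j=1+\max_{i\le j}\norm{u_i}.
\]
In Lemma~\ref{lem:interface}, we have $|u|_j\le2m/r_j$ and $M\le K(1+\norm u)$. The two discs therefore give
\begin{equation}
(1+|u_j|_j)^2\le Kj^8\eps G_j,\qquad |u_j+u_{j-1}|_j^2\le Kj^8\eps G_j,
\label{eq:lines}
\end{equation}
the second for $j\ge2$. Together they bound $|u_{j-1}|_j$. The first inequality at index $j-1$ bounds $|u_{j-1}|_{j-1}$. Hence $(1+\norm{u_{j-1}})^2\le Kj^8\eps G_j$. The right side increases with $j$, so
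\begin{equation}
G_{j-1}^2\le Kj^8\eps G_j\qquad(2\le j\le d).
\label{eq:square}
\end{equation}
The product $\prod_{j\ge2}(Kj^8)^{2^{1-j}}$ converges. Iterating \eqref{eq:square}, and applying the third bound of Lemma~\ref{lem:interface} on $H_1$, gives
\begin{equation}
G_1/\eps\le K(G_d/\eps)^{2^{1-d}},\qquad D(q)\ge1/(KG_1).
\label{eq:chain}
\end{equation}

Since $G_d\le2(1+\norm q)$, this is \eqref{eq:star} with an absolute constant. A depth smaller than $d$ would contradict Proposition~\ref{prop:depth}(a) as $\eps\to0$, so the depth is $d=C-1$. Finally, Proposition~\ref{prop:compress} supplies part (a) with an absolute constant. This completes the proof of Proposition~\ref{prop:depth}. \qed

\section{Proofs of the Tolerance and Convergence Laws}
\label{app:tol}
\subsection{Sufficient accuracy}
We use the classical analysis of gradient descent with bounded errors \cite{polyak}.

\begin{lemma}
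\label{lem:gd}
Let $0<\eps\le1\le B$. Suppose some $v$ has $\norm v\le B$ and $L_\eta(v)\le L_\eta^*+\eps/4$. If $\gamma=\eps/(2B^2)$ and $\delta\le\eps/(2B)$, then \eqref{eq:gd} has excess loss at most $\eps$ for all $t\ge\gamma^{-1}\log(4\eps^{-1}\log C)$.
\end{lemma}
\begin{proof}
The function $F=L_\eta+\frac\gamma2\norm\cdot^2$ is $\gamma$-strongly convex with $1$-Lipschitz gradient. Its minimum satisfies $0\le F^*\le L_\eta^*+\eps/2$. One step subtracts $\nabla F+e$, where $\norm e\le\delta$. Hence
\[
F(q^{(t+1)})\le F(q^{(t)})-\tfrac12\norm{\nabla F(q^{(t)})}^2+\tfrac12\delta^2.
\]
Use $\norm{\nabla F}^2\ge2\gamma(F-F^*)$ and $F(0)=\log C$ to obtain
\[
F(q^{(t)})-F^*\le(1-\gamma)^t\log C+\delta^2/(2\gamma)\le\eps/2.\qedhere
\]
\end{proof}
Proposition~\ref{prop:compress}, applied to a near-minimizer, allows $B=(K/\eps)^{2^{C-1}-1}$ for every $\eta$. This proves the sufficiency half of Theorem~\ref{thm:main}. Proposition~\ref{prop:depth}(a) gives Theorem~\ref{thm:depth}(a) in the same way.

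\subsection{Necessary accuracy}
Let $K_y$ be as in Proposition~\ref{prop:depth}. Take $0<s\le1/(3K_y)$ and $\delta=s^{2^d}$. Let $q^\circ$ minimize the coercive function $L_y(q)+\delta\norm q$, and set $\eta=\sm q^\circ$. Optimality and \eqref{eq:grad} give
\[
\norm{\chi(\eta)-\chi(y)}=\norm{\nabla L_y(q^\circ)}\le\delta.
\]
So the exact gradient of $L_y$ is a $\delta$-oracle for both label laws.

Proposition~\ref{prop:depth}(a) provides logits with loss at most $K_ys$ and norm at most $s/\delta$. The minimum is therefore at most $2K_ys$. It follows that $L_y(q^\circ)\le3K_ys$ and $1+\norm{q^\circ}\le3K_ys/\delta$. Apply \eqref{eq:star} with loss level $3K_ys$:
\[
D(q^\circ)\ge\frac{\delta^{2^{1-d}}}{3K_y^2s}=\frac{s}{3K_y^2}.
\]

For both label laws, the excess loss of a predictor $\pi$ is the expected Kullback--Leibler divergence from the law to $\pi$. The inequality $\KL(P\Vert Q)\ge\norm{\sqrt P-\sqrt Q}^2$ gives, pointwise,
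\[
\KL(e_y\Vert\pi)+\KL(\eta\Vert\pi)\ge\tfrac12\norm{e_y-\sqrt\eta}^2=1-\sqrt{\eta_y}\ge\tfrac12(1-\eta_y).
\]
One of the two excess losses is thus at least $s/(12K_y^2)$. Choosing $s=13K_y^2\eps$ proves Theorem~\ref{thm:depth}(b).

Under the common oracle, an algorithm has the same output distribution for both laws. It succeeds with probability at most $1/2$ for one of them. For the Gaussian staircase, $d=C-1$ and $K_y$ is absolute, so $\delta_C(\eps)\le(K\eps)^{2^{C-1}}$.

To make both laws softmax models, replace $y$ by $\sm v$ with $L_y(v)\to0$. The moments and the expected Hellinger distance converge, so the argument holds with $2\delta$ in place of $\delta$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{The rate of exact gradient descent}
Write $L_t=L_y(q^{(t)})$, $a=2^d-1$, and $\beta=1/(2a+1)$. Smoothness and convexity give, for every $v$,
\[
\norm{q^{(t+1)}-q^{(t)}}^2\le2(L_t-L_{t+1}),\qquad
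L_{t+1}\le L_y(v)+\tfrac12\norm{q^{(t)}-v}^2-\tfrac12\norm{q^{(t+1)}-v}^2.
\]
Summing the second inequality yields $L_t\le L_y(v)+\norm v^2/(2t)$. Proposition~\ref{prop:depth}(a) with $\eps=t^{-\beta}$ gives $L_t\lesssim t^{-\beta}$.

By the first inequality and Cauchy--Schwarz, the path between times $2^i$ and $2^{i+1}$ has length at most
\[
(2^{i+1}L_{2^i})^{1/2}\lesssim2^{i(1-\beta)/2}=2^{ia\beta}.
\]
Hence $1+\norm{q^{(t)}}\lesssim t^{a\beta}$. Proposition~\ref{prop:depth}(b) now gives $L_t\gtrsim(1+\norm{q^{(t)}})^{-1/a}\gtrsim t^{-\beta}$. This proves Theorem~\ref{thm:depth}(c). \qed

\section{Proof of the Classification Bound}
\label{app:pred}
We attach two staircases to opposite ends of one boundary. Bending either staircase will change the moments in almost the same way.

\paragraph{A symmetric labeling.}
Let $X$ be uniform on the rectangle $P=\{|x_1-x_2|\le1,\ |x_1+x_2|\le2\}$. Whitening turns $P$ into a square and changes norms by absolute factors, so we may use these coordinates. The density is $1/4$, and $\Gamma\subset P$.

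Let $y$ be the staircase with $d=\lfloor C/2\rfloor\ge2$ cuts, and let $R=P\cap\{y\ge2\}$. Since $R\subset\{x_2>\frac12\}\cup\{x_1>\frac23\}$, the set $-R$ is disjoint from both $R$ and $\Gamma$. Introduce new classes $\bar2,\dots,\bar d$, for a total of $2d$. Define $y^*(x)=\overline{y(-x)}$ on $-R$, and $y^*=y$ elsewhere.

The \emph{reflection} of a labeling replaces $x$ by $-x$ and exchanges $0\leftrightarrow1$ and $j\leftrightarrow\bar j$. It fixes $y^*$ almost surely and acts orthogonally on moment matrices. It also fixes the coefficient matrix $V$ given by $V_1(x)=x_1$, $V_0(x)=-x_1$, and $V_j=0$ for all other classes.

\paragraph{Bending one staircase.}
For logits on the classes $0,\dots,d$ and for $\delta>0$, put
\[
\Psi(q)=\E\Big[\mathbf 1_{X\notin-R}\big(\max_jq_j-q_y\big)\Big],\qquad
J(\delta)=\min_{\langle V,q\rangle=1}\big\{\Psi(q)+\delta\norm q\big\}.
\]
The function $J$ is concave, hence continuous, and tends to infinity with $\delta$. The separating logits of Appendix~\ref{app:stair}, divided by $B_1$, show that $J(\delta)\to0$ as $\delta\to0$. Put $s=9\eps$, choose $\delta$ with $J(\delta)=s$, and let $q$ attain the minimum.

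Apply \eqref{eq:square} to $Tq$ and let $T\to\infty$. Since $\ell_y(Tq)/T\to\max_jq_j-q_y$ uniformly, the numbers $g_j=\max_{i\le j}\norm{q_i-q_{i-1}}$ satisfy
\[
g_{j-1}^2\le Kj^8s\,g_j,\qquad g_1\ge1,\qquad g_d\le2s/\delta.
\]
Iterating gives $1/s\le K(2/\delta)^{2^{1-d}}$, so $\delta\le2(Ks)^{2^{d-1}}$. In particular, $\delta\le s/2$ when $\eps_0$ is small.

For small $\eps_0$, induction also gives $g_j\ge3g_{j-1}$: the ratio $g_j/g_{j-1}$ is at least $3^{j-2}/(Kj^8s)\ge3$. Thus $g_j=\norm{q_j-q_{j-1}}$, and $\norm{q_j-q_k}\ge g_j/2>0$ for $k<j$. The logits are distinct, so $\Psi$ is differentiable at $q$.

Let $y'=\arg\max_jq_j$ outside $-R$, and $y'=y^*$ on $-R$. Then $\nabla\Psi(q)=\chi(y')-\chi(y^*)$, where the rows of the barred classes are zero. The Lagrange condition reads
\begin{equation}
\chi(y')-\chi(y^*)=\lambda V-\delta q/\norm q.
\label{eq:kkt}
\end{equation}
Taking the inner product with $q$ shows that $\lambda=\Psi(q)+\delta\norm q=s$. Let $y''$ be the reflection of $y'$. Reflecting \eqref{eq:kkt} and subtracting gives $\norm{\chi(y')-\chi(y'')}\le2\delta$.

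\paragraph{The labelings disagree.}
The inner product of \eqref{eq:kkt} with $V$ gives
\[
\E\big[V_{y'(X)}(X)-V_{y^*(X)}(X)\big]\ge2s-\sqrt2\,\delta\ge s.
\]
The integrand is nonpositive wherever $y'=y''$. Indeed, $y'=y^*$ on $-R$ and $y''=y^*$ on $R$, while elsewhere $V_{y^*}=|x_1|$ is the largest component of $V$. The integrand is at most $3$ on $P$. Hence $\Pr[y'\ne y'']\ge s/3=3\eps$.

Finally, give class $\bar j$ the logit $T^j(-z_j-\theta_j)$ and keep $q$ for the other classes. As $T\to\infty$, the argmax converges almost surely to $y'$, and its reflection converges to $y''$. For large $T$, these linear classifiers disagree with probability greater than $2\eps$, and their moments differ by at most $3\delta$. If $C$ is odd, add an unused class with a very negative constant logit.

By \eqref{eq:grad}, one oracle of accuracy $3\delta$ is valid for both labelings. No classifier is within $\eps$ of both. This proves Theorem~\ref{thm:pred}. \qed

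\section{Proof of the Sample Bounds}
\label{app:samples}
\paragraph{No softmax model fits two nearby staircases.}
Let $y$ be the Gaussian staircase with $d=C-1$ cuts. Let $\widetilde y$ be the same labeling with $\theta_d$ replaced by $\theta_d+1/N$. For any $q$, put $\eps=\eps(q)=\max\{L_y(q),L_{\widetilde y}(q)\}$.

Apply Lemma~\ref{lem:interface} to $y$ on the first disc on $H_d$, and to $\widetilde y$ on its translate by $1/N$. At both centers, $|u_d|\le Kd^4\sqrt{\eps G_d}$. The slope of $u_d$ normal to $H_d$ is therefore at most $KNd^4\sqrt{\eps G_d}$ in absolute value. Together with \eqref{eq:lines} and \eqref{eq:square}, this gives $G_d\le KNd^4\sqrt{\eps G_d}$, that is,
\begin{equation}
G_d\le KN^2d^8\eps.
\label{eq:coercive}
\end{equation}
Since $D(q)\le\eps$, \eqref{eq:chain} yields
\[
\frac1{K\eps^2}\le\frac{G_1}{\eps}\le K(KN^2d^8)^{2^{1-d}}.
\]
The factor $(d^8)^{2^{1-d}}$ is bounded. Hence $\eps(q)\ge K^{-1}N^{-1/2^{C-2}}$ for every $q$.

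\paragraph{Passing to softmax label laws.}
Approximate $y$ and $\widetilde y$ by softmax laws $\eta$ and $\widetilde\eta$, using the separating logits of Appendix~\ref{app:stair}. The moment differences, the total variation distances, and the entropies $L_\eta^*,L_{\widetilde\eta}^*$ all tend to zero.

Normalize $q_0=0$. By \eqref{eq:coercive}, $\norm q$ is at most $\eps(q)$ times a constant depending only on $C$ and $N$. Also
\[
|L_\eta(q)-L_y(q)|\le\norm{\chi(\eta)-\chi(y)}\,\norm q,
\]
and likewise for $\widetilde\eta$. So, for close enough approximations, every $q$ has excess loss at least $\eps(q)/2$ under $\eta$ or under $\widetilde\eta$.

The two staircases disagree with probability at most $1/(N\sqrt{2\pi})$. We may therefore assume that the laws of $N$ examples under $\eta$ and $\widetilde\eta$ are within total variation distance $1/2$. The two failure probabilities of any estimator then sum to at least $1/2$. This proves the lower bound.

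\paragraph{The upper bound.}
By Proposition~\ref{prop:compress}, the ball of radius $B=(K/\eps)^{2^{C-1}-1}$ contains logits of excess loss at most $\eps/2$. A single-example gradient has second moment at most $\sigma^2=2(n+1)$. For a convex objective, averaged projected stochastic gradient descent from zero, with step $B/(\sigma\sqrt N)$, has expected suboptimality at most $B\sigma/\sqrt N$ on this ball \cite{njls}. Taking $N\ge8(n+1)B^2/\eps^2$ completes the proof of Theorem~\ref{thm:samples}. \qed

\end{document}
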